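# ON THE CONTROL FACTOR OF AN INERTIAL KRASNOSEL'SKIĬ-MANN ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Krasnosel'skiĭ-Mann iteration with a constant coefficient, in which the inertial factor is the largest $t_k\le t<1$ satisfying $t_k\|x_k-x_{k-1}\|^2\le c/(k+1)^2$. Dong and Luo left the choice of the control factor $c$ open. Suppose that the cap $t$ exceeds their iterate-free threshold, and that the initial point is within distance $R$ of a fixed point. In Hilbert spaces of dimension at least four, we prove that the worst-case squared residual after $n$ steps has the exact order $\big(R^2+c/\log(e+c/R^2)\big)/n$, once $n$ exceeds a constant multiple of $\log^2(e+c/R^2)$. In dimension at least three, we also find the best constant in the growth of the iterates under non-increasing, non-summable tolerances. It follows that no such tolerance allows the threshold to be raised.

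**Keywords.** Control factor; Inertial factors; Krasnosel'skiĭ-Mann iteration; Lower bound; Non-expansive operator.

## 1. Introduction

Let $T$ be a non-expansive operator with a fixed point on a real Hilbert space $\mathscr H$. The Krasnosel'skiĭ-Mann (KM) iteration [1, 2] approximates a fixed point by averaging each iterate with its image. Following Alvarez and Attouch [3], Maingé [4] added inertia to it. With a constant coefficient $\alpha\in(0,1)$ and $x_{-1}=x_0$, his scheme reads

$$y_k=x_k+t_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha)y_k+\alpha T(y_k),\qquad k=0,1,\dots\tag{1.1}$$

Two kinds of conditions are known to give weak convergence. The first depends on the iterates [3, 4]. It requires

$$0\le t_k\le t<1,\qquad t_k\|x_k-x_{k-1}\|^2\le\varepsilon_k,\tag{1.2}$$

with summable tolerances $\varepsilon_k$. A common choice [5, Remark 2.2] is

$$\varepsilon_k=c/(k+1)^p,\qquad p>1,\tag{1.3}$$

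where $c\ge0$ is called the control factor. The second kind is free of the iterates [6, 7, 8, 9]. For constant parameters, the best such condition is $t<t^*$, where $t^*=t^*(\alpha)$ is the root in $(0,1)$ of

$$t(1+t)=(\alpha^{-1}-1)(1-t)^2.\tag{1.4}$$

Dong and Luo [9] preferred the second kind because it was not known how to choose $c$ in (1.3) with $p=2$. However, $t^*$ is small for the coefficients they recommend; for example, $t^*(0.9)\approx0.086$.

Cortild and Peypouquet [10] tested the sharpness of $t^*$ numerically on plane rotations, and Poon and Liang [11] explained why inertia is harmful along spirals. Such examples do not show what can happen above $t^*$ under (1.2). Indeed, any non-increasing tolerances that tend to zero restore convergence for a rotation (see Lemma 3.2). The known rates do not apply either. The best-iterate bound in [8] assumes the iterate-free condition. The last-iterate bound for inexact KM iterations in [12] needs at least summable errors, whereas for $p=2$ the inertial term is only bounded by $\sqrt c/(k+1)$.

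In this paper, we determine the cost of going beyond $t^*$ when $t_k$ is the largest factor allowed by (1.2). Let $t>t^*$.

* Under (1.3), and in dimension at least four, the worst case of $\|x_n-T(x_n)\|^2$ has the exact order
$$\frac1n\left(R^2+\frac{c}{\log^{p-1}(e+c/R^2)}\right)$$
for all $n$ above a constant multiple of $\log^2(e+c/R^2)$. Here $R$ bounds the initial distance to a fixed point, and the constants depend only on $\alpha,t,p$ (Theorem 3.2). Thus the $O(R^2/n)$ guarantee of the KM iteration is kept exactly when $c=O(R^2)$, and no choice of $c$ improves its order.
* The squared distance to a fixed point increases by at most $K\sum_{k<n}\varepsilon_k$, with an explicit constant $K$ that vanishes at $t=t^*$. For each $K'<K$, one operator on $\mathbb R^3$ produces asymptotic growth at least $K'\sum_{k<n}\varepsilon_k$ for all non-increasing, non-summable tolerances (Theorem 3.1).

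Both lower bounds come from the same construction. Inertia amplifies a spiral until the tolerance holds it back, and a nonlinear coupling transfers what the spiral gains to another component, where it accumulates.

## 2. Preliminaries

We first fix notation and recall the facts that we need. An operator $T:\mathscr H\to\mathscr H$ is non-expansive if it is $1$-Lipschitz. Throughout, $\alpha,t\in(0,1)$ are fixed, $\lambda_+:=\max\{\lambda,0\}$, and

$$s:=\alpha^{-1}-1,\qquad \gamma:=t(1+t)-s(1-t)^2,\qquad K:=\frac{\gamma}{t(1-t)},\qquad b:=\frac{\alpha}{1-t}.$$

Thus $\gamma>0$ if and only if $t>t^*$. The letter $C$ denotes a positive constant that may change from line to line. These constants, and those implied by $O(\cdot)$, depend only on $\alpha$ and $t$, and on $p$ when (1.3) is assumed.

For constant parameters, the condition of Dong and Luo [9, (3.7)] can be written as

$$t(1+t)<s\left(1+t^2-\sigma-t^2/\sigma\right),$$

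with a free parameter $\sigma\in(0,1)$. The right-hand side is largest at $\sigma=t$, where the condition becomes $t<t^*$. This is also condition (18) of [8].

For (1.1) with $t_k\in[0,t]$ and a fixed point $z$, put

$$d_k:=x_k-x_{k-1},\qquad r_k:=T(y_k)-y_k,\qquad h_k:=\|x_k-z\|^2,\qquad \delta_k:=h_k-h_{k-1}.$$

Then $x_{k+1}-y_k=d_{k+1}-t_kd_k=\alpha r_k$. Non-expansiveness gives $h_{k+1}\le\|y_k-z\|^2-s\|x_{k+1}-y_k\|^2$. Since $\|y_k-z\|^2=h_k+t_k\delta_k+t_k(1+t_k)\|d_k\|^2$, we obtain the standard inequality [4, 8]

$$\delta_{k+1}\le t_k\delta_k+t_k(1+t_k)\|d_k\|^2-s\|d_{k+1}-t_kd_k\|^2.\tag{2.1}$$

We also use the scalars

$$b_0:=0,\qquad b_{k+1}:=\alpha+t_kb_k,$$

which satisfy $\alpha\le b_k\le b$ for $k\ge1$.

Finally, Opial's lemma and the demiclosedness principle [13, Lemma 2.47 and Corollary 4.28] give the following criterion. If $T$ has a fixed point, $\|x_k-z\|$ converges for every fixed point $z$, and $x_k-T(x_k)\to0$, then $\{x_k\}$ converges weakly to a fixed point.

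## 3. Main Results

We consider the usual implementation of (1.2), stated as Algorithm 1. Our upper bounds hold for all factors satisfying (1.2), while our lower bounds hold for this particular rule.

> **Algorithm 1** The controlled inertial KM iteration
>
> **Step 0** Choose $x_{-1}=x_0\in\mathscr H$, $\alpha,t\in(0,1)$, and a non-increasing sequence $\varepsilon_k\ge0$. Set $k:=0$.
>
> **Step 1** Set $t_k:=\min\{t,\varepsilon_k/\|d_k\|^2\}$, with $t_k:=t$ if $d_k=0$. Compute $x_{k+1}$ by (1.1). Increase $k$ by one and repeat.

We call an index $k$ *active* if $t_k<t$. In that case $\varepsilon_k<t\|d_k\|^2$.

We need three lemmas. The first combines the positive-part device of [3] with the Lyapunov function of [8, 9]. It does not require $\{t_k\}$ to be monotone.

**Lemma 3.1.** *Let $t_k\in[0,t]$ and $s'\in[0,s]$. Define*

$$K(s'):=\frac{t(1+t)-s'(1-t)^2}{t(1-t)},\qquad \xi_k:=\delta_k+s'\frac{1-t}{t}\|d_k\|^2,\qquad V_k:=h_k+\frac{t}{1-t}(\xi_k)_+ .$$

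*Then $V_0=h_0$ and*

$$V_{k+1}+(s-s')\alpha^2\|r_k\|^2\le V_k+K(s')_+\,t_k\|d_k\|^2.\tag{3.1}$$

*Proof.* Since $x_{-1}=x_0$, we have $V_0=h_0$. Put $D_k:=(s-s')\alpha^2\|r_k\|^2$. Young's inequality and $t_k\le t$ give

$$\|d_{k+1}-t_kd_k\|^2\ge(1-t)\|d_{k+1}\|^2-(t^{-1}-1)t_k^2\|d_k\|^2\ge(1-t)\big(\|d_{k+1}\|^2-t_k\|d_k\|^2\big).$$

Write $s=(s-s')+s'$ in (2.1) and apply this to the second part. We get

$$\begin{aligned}\delta_{k+1}+s'(1-t)\|d_{k+1}\|^2+D_k&\le t_k\delta_k+\big(1+t+s'(1-t)\big)t_k\|d_k\|^2\\&=t_k\xi_k+(1-t)K(s')\,t_k\|d_k\|^2\le A_k,\end{aligned}$$

where $A_k:=t(\xi_k)_++(1-t)K(s')_+t_k\|d_k\|^2$. Since $A_k,D_k\ge0$, it follows that

$$V_{k+1}-h_k=\max\left\{\delta_{k+1},\ \frac{\delta_{k+1}+s'(1-t)\|d_{k+1}\|^2}{1-t}\right\}\le\frac{A_k}{1-t}-D_k .$$

This is (3.1). □

The second lemma bounds the residual of the last iterate.

**Lemma 3.2.** *Assume (1.2) with non-increasing $\{\varepsilon_k\}$. Then, for $n\ge1$,*

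$$\|x_n-T(x_n)\|^2+\|d_{n+1}\|^2\le\frac Cn\Big(h_0+\sum_{k<n}t_k\|d_k\|^2\Big)+C\varepsilon_{\lfloor n/2\rfloor}.\tag{3.2}$$

*Proof.* Put $q_k:=d_{k+1}-b_{k+1}r_k$ and $Q_k:=\|r_k\|^2+\|q_k\|^2$. Since $d_{k+1}=t_kd_k+\alpha r_k$ and $\|t_kd_k\|^2\le\varepsilon_k$, we have

$$Q_k\le C(\|r_k\|^2+\varepsilon_k).\tag{3.3}$$

We claim that $Q_k\le\max\{Q_{k-1},C\varepsilon_{k-1}\}$ for $k\ge1$. With $\Delta:=r_k-r_{k-1}$, the definitions give

$$y_k-y_{k-1}=\alpha r_{k-1}+t_kd_k=b_{k+1}r_{k-1}+t_kq_{k-1},\qquad q_k=t_k(q_{k-1}-b_k\Delta).$$

Non-expansiveness says that $\|\Delta\|^2+2\langle\Delta,y_k-y_{k-1}\rangle\le0$. Using $2\langle\Delta,r_{k-1}\rangle=\|r_k\|^2-\|r_{k-1}\|^2-\|\Delta\|^2$, we obtain

$$\|r_k\|^2-\|r_{k-1}\|^2\le-(b_{k+1}^{-1}-1)\|\Delta\|^2+2\alpha^{-1}t_k\|\Delta\|\,\|q_{k-1}\|.$$

As $b_{k+1}^{-1}-1\ge s-Ct_k$, this yields

$$Q_k-Q_{k-1}\le-s\|\Delta\|^2-\|q_{k-1}\|^2+Ct_k\big(\|\Delta\|^2+\|q_{k-1}\|^2\big).$$

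Hence there is $\tau>0$, depending only on $\alpha$ and $t$, such that $Q_k\le Q_{k-1}$ whenever $t_k\le\tau$.

If $t_k>\tau$, then $\|d_k\|^2\le\varepsilon_k/\tau$. From $\alpha r_{k-1}=d_k-t_{k-1}d_{k-1}$ we get $\|r_{k-1}\|^2\le C\varepsilon_{k-1}$. Since $\|\Delta\|\le2\|\alpha r_{k-1}+t_kd_k\|$, also $\|r_k\|^2\le C\varepsilon_{k-1}$. Now (3.3) completes the proof of the claim.

The claim and (3.3) show that $\|r_n\|^2\le C(\|r_j\|^2+\varepsilon_j)$ for $j\le n$. Both $\|x_n-T(x_n)\|$ and $\|d_{n+1}\|$ are at most $\|r_n\|+2\sqrt{\varepsilon_n}$. It remains to average over $\lfloor n/2\rfloor\le j<n$ and to bound $\sum_{j<n}\|r_j\|^2$ by summing (3.1) with $s'=0$. □

The third lemma describes the iteration on a slowly turning spiral. Identify $\mathbb R^2$ with $\mathbb C$. For arbitrary $t_k\in[0,t]$ and $u_{-1}=u_0\ne0$, let

$$\zeta:=\sqrt{1-a\theta^2}\,e^{\mathrm i\theta},\qquad\tilde u_k:=u_k+t_k(u_k-u_{k-1}),\qquad u_{k+1}:=(1-\alpha+\alpha\zeta)\tilde u_k,\tag{3.4}$$

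and write $P_k:=|u_k|^2$. The estimates and smallness requirements below are uniform in $k$, $a$ and $\{t_k\}$. The proof is in the Appendix.

**Lemma 3.3.** (i) *If $0\le a\le b^2\gamma_+/\alpha$ and $\theta>0$ is small enough, then $u_k\neq0$ and*

$$\frac{u_k-u_{k-1}}{u_k}=\mathrm i\theta b_k+O(\theta^2),\qquad \frac{P_k}{P_{k-1}}=1+O(\theta^2).\tag{3.5}$$

(ii) *Let $\gamma>0$, $a=(1-\eta)b^2\gamma/\alpha$ and $\theta=\eta^2$, with $\eta>0$ small enough. Then*

$$P_{k+1}-P_k\le\theta^2\big(C\eta-b^2(t-t_k)\big)P_k.\tag{3.6}$$

*Moreover, if $0\le j\le k$ and $t_l=t$ for all $j<l<k$, then*

$$\log(P_k/P_j)\ge\theta^2\big(\tfrac12\eta b^2\gamma\,(k-j)-C\big).\tag{3.7}$$

For small $\theta$, (3.5) implies $|\tilde u_k|^2=(1+O(\theta))P_k$, as well as

$$|u_k-u_{k-1}|\ge\tfrac12\alpha\theta|u_k|\quad(k\ge1),\qquad \sum_{j<k}t^{k-1-j}|u_j|^{l}\le C|u_k|^{l}\quad(l=1,2).\tag{3.8}$$

We can now determine how fast the iterates can grow.

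**Theorem 3.1.** (i) *Under (1.2), for every fixed point $z$ and every $n$,*

$$\|x_n-z\|^2\le\|x_0-z\|^2+K_+\sum_{k<n}\varepsilon_k .$$

(ii) *Let $t>t^*$, $\dim\mathscr H\ge3$ and $K'<K$. There are a non-expansive $T$ with $T(0)=0$ and a point $x_0$ such that, for every non-increasing $\{\varepsilon_k\}$ with $\sum\varepsilon_k=\infty$, Algorithm 1 satisfies*

$$\liminf_{n\to\infty}\frac{\|x_n\|^2}{\sum_{k<n}\varepsilon_k}\ge K'.$$

*Proof.* Part (i) follows by summing (3.1) with $s'=s$, because $h_n\le V_n$.

For (ii), it suffices to work in $\mathbb C\times\mathbb R$, since we may compose with the orthogonal projection onto a three-dimensional subspace. Take $a,\theta,\zeta$ as in Lemma 3.3(ii). The constants in this proof do not depend on $\eta$. Define

$$T(u,v):=\Big(\zeta u,\ \sqrt{v^2+a\theta^2|u|^2}\Big).\tag{3.9}$$

The second component is the norm of $(\sqrt a\,\theta u,v)$, and $|\zeta|^2+a\theta^2=1$. Hence $T$ is non-expansive by the reverse triangle inequality.

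Let $x_0=(1,1)$, and write $x_k=(u_k,v_k)$ and $y_k=(\tilde u_k,\tilde v_k)$. Then $u_k$ obeys (3.4), and

$$v_{k+1}-v_k=t_k(v_k-v_{k-1})+\alpha g_k,\qquad g_k:=\sqrt{\tilde v_k^2+a\theta^2|\tilde u_k|^2}-\tilde v_k\ge0.\tag{3.10}$$

Thus $\{v_k\}$ is non-decreasing and $\tilde v_k\ge v_k\ge1$. Since $2\tilde v_kg_k+g_k^2=a\theta^2|\tilde u_k|^2$, we have

$$v_{k+1}^2=\tilde v_k^2+\alpha a\theta^2|\tilde u_k|^2-\alpha(1-\alpha)g_k^2\ \ge\ v_k^2+\alpha^2a\theta^2|\tilde u_k|^2.\tag{3.11}$$

For small $\eta$, comparison with (3.6) gives $v_{k+1}^2-v_k^2\ge P_{k+1}-P_k$. Therefore

$$P_k\le v_k^2,\qquad g_k\le\frac{a\theta^2|\tilde u_k|^2}{2v_k}\le C\theta^2|u_k|.\tag{3.12}$$

We first bound $P_k$ from below. By (3.8), (3.10) and (3.12), $v_k-v_{k-1}\le C\theta^2|u_k|$. Together with (3.5), this gives

$$\|d_k\|^2\le(1+C\eta)b^2\theta^2P_k.$$

Some index $k_0$ is active. Otherwise (3.7) and (3.8) would give $\|d_k\|\to\infty$, although $t\|d_k\|^2\le\varepsilon_0$. For $k\ge k_0$, let $j$ be the last active index not exceeding $k$. Then $\varepsilon_k\le\varepsilon_j<t\|d_j\|^2$, and $P_k\ge(1-C\theta^2)P_j$ by (3.7). Hence

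$$tb^2\theta^2P_k\ge(1-C\eta)\varepsilon_k,\qquad k\ge k_0.\tag{3.13}$$

Next we estimate the growth of $v_k$. We have $\tilde v_k^2\ge v_k^2+t_k(v_k^2-v_{k-1}^2)$. The equality in (3.11), together with (3.12), therefore gives

$$v_{k+1}^2-v_k^2\ge t_k(v_k^2-v_{k-1}^2)+(1-C\eta)b^2\gamma\theta^2P_k .$$

Define $\omega_0:=0$ and $\omega_{k+1}:=t_k\omega_k+P_k$. By induction and summation,

$$v_n^2\ge(1-C\eta)b^2\gamma\theta^2\sum_{k=1}^n\omega_k.\tag{3.14}$$

Let $S_n:=\sum_{k<n}P_k$. Summing (3.6) gives $b^2\sum_{k<n}(t-t_k)P_k\le C\eta S_n+\theta^{-2}$. Also $\omega_k\le CP_k$ by (3.8). Summing the recursion for $\omega_k$, we find

$$(1-t)\sum_{k=1}^n\omega_k=S_n-\sum_{k<n}(t-t_k)\omega_k-t\omega_n\ge(1-C\eta)S_n-C\theta^{-2}-CP_n .$$

Insert this into (3.14), and use $P_n\le v_n^2$ and (3.13). The result is

$$(1+C\theta^2)\,v_n^2\ge(1-C\eta)\frac{\gamma}{t(1-t)}\sum_{k_0\le k<n}\varepsilon_k-C .$$

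Thus the limit inferior in (ii) is at least $(1-C\eta)K$. Since $C$ does not depend on $\{\varepsilon_k\}$, one sufficiently small $\eta$ works for all the tolerance sequences. □

**Corollary 3.1.** *Let $\dim\mathscr H\ge3$, and let $\{\varepsilon_k\}$ be non-increasing with limit zero. Algorithm 1 converges weakly to a fixed point, for every non-expansive $T$ that has one and every $x_0$, if and only if*

$$t\le t^*\qquad\text{or}\qquad\sum_k\varepsilon_k<\infty .$$

*If both conditions fail, the iterates can tend to infinity in norm while $x_k-T(x_k)\to0$.*

*Proof.* In all cases, Lemma 3.2 gives $d_k\to0$ and $x_k-T(x_k)\to0$. If both conditions fail, apply Theorem 3.1(ii).

If one of them holds, then (3.1) with $s'=s$ shows that $V_k$ converges for each fixed point $z$. Hence $\{x_k\}$ is bounded, so $\delta_k\to0$ and $V_k-h_k\to0$. Thus $h_k$ converges, and the criterion in Section 2 applies. □

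The sufficiency of summability is due to Maingé [4]. We now turn to the control factor. For $R>0$ and $c\ge0$, let $W_n(R,c)$ be the supremum of $\|x_n-T(x_n)\|^2$ for Algorithm 1 with the tolerances (1.3). The supremum is taken over all non-expansive $T:\mathscr H\to\mathscr H$ and all $x_0$ within distance $R$ of a fixed point. Put

$$\Lambda:=\log(e+c/R^2),\qquad E:=R^2+c\Lambda^{1-p}.$$

**Theorem 3.2.** *Let $t^*<t<1$, $p>1$ and $\dim\mathscr H\ge4$. There are constants $C,N\geq 1$, depending only on $\alpha,t,p$, such that*

$$\frac{E}{Cn}\le W_n(R,c)\le\frac{CE}{n}$$

*for all $R>0$, $c\ge0$ and $n\ge N\Lambda^2$. The upper bound holds for all $n\ge\Lambda$ and in every dimension.*

*Proof.* We begin with the upper bound. Let $\|x_0-z\|\le R$. From $\|x_{k+1}-z\|\le2\|x_k-z\|+\|x_{k-1}-z\|$ we get $\|x_k-z\|\le3^kR$. Hence $t_k\|d_k\|^2\le4\min\{9^kR^2,\varepsilon_k\}$. Splitting the sum at $k=\lfloor\Lambda/5\rfloor$ gives

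$$\sum_{k\ge0}\min\{9^kR^2,\varepsilon_k\}\le R^2e^{\Lambda/2}+Cc\Lambda^{1-p}\le CE.\tag{3.15}$$

Here we used $e^{\Lambda/2}\le Ce^\Lambda\Lambda^{1-p}$ and $R^2e^\Lambda=eR^2+c$. For $n\ge\Lambda$, we also have $\varepsilon_{\lfloor n/2\rfloor}\le2^pcn^{-p}\le2^pE/n$. The upper bound now follows from Lemma 3.2.

For the lower bound, put $\psi:=n^{-1/2}$, which is small when $N$ is large. First let $T$ be the plane rotation by $\psi$ and let $x_0=R$. This is the familiar example for the method without inertia; see, for instance, [14]. Lemma 3.3(i), with $a=0$ and angle $\psi$, gives $|x_n|\ge R/C$. Hence $W_n\ge R^2/(Cn)$, which settles the case $c\Lambda^{1-p}\le R^2$.

From now on, assume $c\Lambda^{1-p}>R^2$, so that $c>R^2$ and $E\le2c\Lambda^{1-p}$. Fix $\eta$ in Lemma 3.3(ii) so small that the term $C\eta$ in (3.6) is at most $b^2t/4$. Then $\eta,a,\theta,\zeta$ depend only on $\alpha$ and $t$, and constants may depend on them. We shall choose three large constants $M$, $L$, $N$, in this order. The constants $C$ never depend on $L$ or $N$, and they depend on $M$ only after it has been fixed.

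Let $\rho:=M\sqrt E$. On $\mathbb C^2$, define

$$G(u,v):=\sqrt{(\rho+\operatorname{Re}v)^2+a\theta^2|u|^2}-(\rho+\operatorname{Re}v),\qquad T(u,v):=\big(\zeta u,\ e^{\mathrm i\psi}(v+G(u,v))\big).$$

This operator applies (3.9) in the variables $(u,\rho+\operatorname{Re}v)$, leaves $\operatorname{Im}v$ unchanged, and then rotates $v$. It is therefore non-expansive, and $T(0)=0$. It extends to $\mathscr H$ by projection, as before.

Take $x_0=(R,0)$, and write $x_k=(u_k,v_k)$, $y_k=(\tilde u_k,\tilde v_k)$ and $g_k:=G(y_k)\ge0$. Then $u_k$ obeys (3.4), while

$$v_{k+1}=\mu\tilde v_k+\alpha e^{\mathrm i\psi}g_k,\qquad\mu:=1-\alpha+\alpha e^{\mathrm i\psi}.\tag{3.16}$$

*Step 1: upper bounds on $P_k$.* If $t_k\le t/2$, then (3.6) gives $P_{k+1}\le\kappa P_k$ with $\kappa:=1-\theta^2b^2t/4$. If $t_k>t/2$ and $k\ge1$, then (1.2) and (3.8) give $P_k\le C\varepsilon_k$. Also $P_0=R^2<\varepsilon_0$. In view of (3.5), it follows that $P_{k+1}\le\kappa P_k+C\varepsilon_k$ for every $k$.

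Because $\varepsilon_k$ decays polynomially, this recursion yields $P_k\le C\varepsilon_k$. Moreover $P_k\le9^kR^2$, so (3.15) applies. In summary,

$$P_k\le C\varepsilon_k,\qquad\sum_{k\ge0}P_k\le CE.\tag{3.17}$$

*Step 2: a formula for $v_k$.* Let $\pi_k$ solve (3.4) with $a=0$, angle $\psi$, the same factors $t_k$, and $\pi_{-1}=\pi_0=1$. By Lemma 3.3(i),

$$\pi_k/\pi_{k-1}=1+O(\psi),\qquad C^{-1}\le|\pi_k|\le C\qquad(0\le k\le n).$$

Put $f_k:=v_k/\pi_k$. Then (3.16) becomes

$$f_{k+1}-f_k=t_k\frac{\mu\pi_{k-1}}{\pi_{k+1}}(f_k-f_{k-1})+\frac{\alpha e^{\mathrm i\psi}g_k}{\pi_{k+1}}.$$

Since $f_{-1}=f_0=0$, we obtain

$$f_k=\sum_{j<k}\frac{\Gamma_{j,k}}{\pi_{j+1}}\,g_j,\qquad\Gamma_{j,k}:=\alpha e^{\mathrm i\psi}\sum_{j'=j}^{k-1}\ \prod_{l=j+1}^{j'}t_l\frac{\mu\pi_{l-1}}{\pi_{l+1}}.\tag{3.18}$$

Each factor in the product is $t_l(1+O(\psi))$, and $\sum_{l\ge0}t^l\big((1+C\psi)^l-1\big)=O(\psi)$. Hence $\Gamma_{j,k}$ lies within $C\psi$ of the real interval $[\alpha,b]$. In particular,

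$$\max\{|v_k|,|\tilde v_k|\}\le C\sum_{j<k}g_j,\qquad k\le n.\tag{3.19}$$

If $|u|\le\rho$ and $|v|\le\rho/2$, then rationalizing $G$ shows that

$$\frac{a\theta^2|u|^2}{4\rho}\le G(u,v)\le\frac{a\theta^2|u|^2}{\rho}.\tag{3.20}$$

For large $M$, (3.17) gives $|u_k|,|\tilde u_k|\le\rho$. If $k\le n$ and $|\tilde v_j|\le\rho/2$ for all $j<k$, then the right-hand side of (3.19) is at most $CE/\rho=C\rho/M^2$. Fix $M$ so that this is at most $\rho/2$. By induction, for all $k\le n$,

$$|v_k|,|\tilde v_k|\le\rho/2,\qquad\frac{P_k}{C\sqrt E}\le g_k\le\frac{CP_k}{\sqrt E}.\tag{3.21}$$

*Step 3: lower bounds on $P_k$.* By (3.16),

$$v_{k+1}-v_k=t_k(v_k-v_{k-1})+(\mu-1)\tilde v_k+\alpha e^{\mathrm i\psi}g_k.$$

Here $|(\mu-1)\tilde v_k|\le C\psi\sqrt E$ and $g_k\le C|u_k|$, by (3.17) and (3.21). Using (3.5) and (3.8), we find a constant $C_1$ such that

$$\|d_k\|^2\le C_1(P_k+E/n),\qquad k\le n.$$

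Let $m:=\lceil L\Lambda\rceil$ with $L\geq 1$. Then $E/\varepsilon_m\le CL^p\Lambda$. So, if $N$ is large in terms of $L$, we have $m\le n$ and $C_1E/n\le\varepsilon_m/2$. Every active index $j\le m$ then satisfies $P_j\ge\varepsilon_j/(2C_1)$.

Let $k\le m$. If some index $j\le k$ is active, apply (3.7) from the last one to obtain $P_k\ge\varepsilon_k/C$. If none is active, then (3.7) with $j=0$ gives $P_k\ge C^{-1}R^2e^{k/C_2}$ for a constant $C_2\ge1$. Since $R^2e^\Lambda\ge c$, in both cases

$$P_k\ge\varepsilon_k/C\qquad\text{for }C_2\Lambda\le k\le m.$$

Take $L\ge3C_2$ and sum over $C_2\Lambda\le k<3C_2\Lambda$. This gives the first of the following bounds, and (3.17) gives the second:

$$\sum_{k<m}P_k\ge\frac EC,\qquad\sum_{k\ge m}P_k\le CL^{1-p}E.\tag{3.22}$$

*Step 4: the residual.* We have $m\psi\le2L/\sqrt N$. For $N$ large in terms of $L$, it follows that $\pi_{j+1}=1+O(m\psi)$ and $\operatorname{Re}(\Gamma_{j,n}/\pi_{j+1})\ge\alpha/2$ for all $j<m$. By (3.18), (3.21) and (3.22),

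$$\operatorname{Re}f_n\ge\frac\alpha2\sum_{j<m}g_j-C\sum_{m\le j<n}g_j\ge\sqrt E\,\big(C^{-1}-CL^{1-p}\big).$$

Since $p>1$, we can fix $L$ so large that this implies $|v_n|\ge\sqrt E/C$. On the other hand, (3.17) and (3.20) give $G(x_n)\le C\varepsilon_n/\sqrt E\le C\sqrt E/n$. Consequently,

$$\|x_n-T(x_n)\|\ge|1-e^{\mathrm i\psi}|\,|v_n|-G(x_n)\ge\sqrt E\Big(\frac1{C\sqrt n}-\frac Cn\Big).$$

Choosing $N$ large enough finishes the proof. □

**Remark 3.1.** The ratio $E/R^2$ is bounded exactly when $c/R^2$ is bounded. Theorem 3.2 therefore answers the question of [9] in the worst-case sense: one should take $c=O(R^2)$. In particular, no fixed $c>0$ is suitable for all scales of the problem. The choice $c=\|x_0-T(x_0)\|^2$ requires no knowledge of $R$ and satisfies $c\le4R^2$. By Lemma 3.2, it gives $\|x_n-T(x_n)\|^2\le CR^2/n$ for every $n\ge1$.

**Remark 3.2.** The dependence on $c$ is caused by exceeding the threshold. If $t<t^*$, then $K(s')\le0$ for some $s'<s$, and (3.1) gives $\sum\|r_k\|^2\le CR^2$. The proof of Lemma 3.2 then yields $\limsup_n nW_n(R,c)\le CR^2$ for every $c$. For $\alpha=1/2$, which is the inertial proximal point algorithm with a constant step, we have $t^*=1/3$ as in [3], and the sharp growth constant above this value is

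$$K=\frac{3t-1}{t(1-t)}.$$

## 4. Conclusions

We determined the cost of using inertial factors above the iterate-free threshold $t^*$ when the KM coefficient is constant. In dimension at least three, non-increasing tolerances that are not summable allow unbounded iterates, and we found the best constant in their growth. In dimension at least four, the tolerances $c/(k+1)^2$ replace $R^2$ by $R^2+c/\log(e+c/R^2)$ in the worst-case squared residual. The latter result is sharp up to constant factors for $n\ge N\Lambda^2$. We have not identified those factors, and Theorem 3.2 does not give a lower bound for smaller $n$ or for $t=t^*$.

## Appendix

We give the proof of Lemma 3.3.

(i) Put $\chi:=1-\alpha+\alpha\zeta=1+\mathrm i\alpha\theta+O(\theta^2)$ and $w_k:=(u_k-u_{k-1})/u_k$, so that $w_0=0$. Suppose that $u_k\ne0$ and $|w_k|\le2b\theta$. For small $\theta$, we then have $u_{k+1}=\chi(1+t_kw_k)u_k\ne0$ and

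$$w_{k+1}=1-\frac1{\chi(1+t_kw_k)}=t_kw_k+\mathrm i\alpha\theta+O(\theta^2).$$

Since $2tb+\alpha=2b-\alpha$, it follows that $|w_{k+1}|\le2b\theta$. By induction, this recursion holds for all $k$. Subtracting the recursion for $\mathrm i\theta b_k$ and using $t_k\le t<1$ gives $w_k=\mathrm i\theta b_k+O(\theta^2)$. Hence

$$\ell_k:=\log\frac{P_k}{P_{k-1}}=-\log|1-w_k|^2=2\operatorname{Re}w_k-|w_k|^2+O(\theta^4)=O(\theta^2).$$

(ii) We have $P_{k+1}/P_k=|\chi|^2|1+t_kw_k|^2$, where

$$\begin{aligned}|\chi|^2&=1-\alpha a\theta^2-\alpha(1-\alpha)\theta^2+O(\theta^3),\\ |1+t_kw_k|^2&=1+t_k\ell_k+t_k(1+t_k)b_k^2\theta^2+O(\theta^3).\end{aligned}$$

Note that $\alpha(1-\alpha)=b^2t(1+t)-b^2\gamma$ and $\alpha a=(1-\eta)b^2\gamma$. Taking logarithms and recalling that $\theta=\eta^2$, we obtain

$$\ell_{k+1}=t_k\ell_k+\theta^2\Big(t_k(1+t_k)b_k^2-t(1+t)b^2+\eta b^2\gamma+O(\eta^2)\Big).\tag{A.1}$$

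Since $b_k\le b$, the bracket is at most $C\eta-b^2(t-t_k)$. Starting from $\ell_0=0$, we first get $\ell_k\le C\eta\theta^2$ for all $k$. Inserting this into (A.1) gives

$$\ell_{k+1}\le\theta^2\big(C\eta-b^2(t-t_k)\big).$$

This proves (3.6), because $e^{\ell_{k+1}}-1=\ell_{k+1}+O(\theta^4)$.

Now suppose that $t_l=t$ for $j<l<k$, and put $\nu:=\frac12\eta b^2\gamma$. For such $l$, we have $b-b_{l+1}=t(b-b_l)$, and hence $0\le b-b_l\le bt^{l-j-1}$. For small $\eta$, (A.1) gives

$$\ell_{l+1}\ge t\ell_l+\theta^2\big(\nu-Ct^{l-j}\big),\qquad j<l<k.$$

Since $\ell_{j+1}\ge-C\theta^2$, induction yields, with a larger constant,

$$\ell_l\ge\theta^2\big(\nu-C(l-j)t^{l-j}\big),\qquad j<l\le k.$$

Summing over $l$ proves (3.7). □

## References

[1] M.A. Krasnosel'skiĭ, Two remarks on the method of successive approximations, Uspekhi Mat. Nauk 10 (1955), 123-127.

[2] W.R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. 4 (1953), 506-510.

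[3] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3-11.

[4] P.E. Maingé, Convergence theorems for inertial KM-type algorithms, J. Comput. Appl. Math. 219 (2008), 223-236.

[5] J. Liang, J. Fadili, G. Peyré, Activity identification and local linear convergence of forward-backward-type methods, arXiv:1503.03703.

[6] R.I. Boţ, E.R. Csetnek, C. Hendrich, Inertial Douglas-Rachford splitting for monotone inclusion problems, Appl. Math. Comput. 256 (2015), 472-487.

[7] Y.D. Dong, New inertial factors of the Krasnosel'skiĭ-Mann iteration, Set-Valued Var. Anal. 29 (2021), 145-161.

[8] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.

[9] Y.D. Dong, Q. Luo, On an inertial Krasnosel'skiĭ-Mann iteration, Appl. Set-Valued Anal. Optim. 6 (2024), 103-112.

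[10] D. Cortild, J. Peypouquet, Krasnoselskii-Mann iterations: inertia, perturbations and approximation, J. Optim. Theory Appl. 204 (2025), 35.

[11] C. Poon, J. Liang, Geometry of first-order methods and adaptive acceleration, arXiv:2003.03910.

[12] J. Liang, J. Fadili, G. Peyré, Convergence rates with inexact non-expansive operators, Math. Program. 159 (2016), 403-434.

[13] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[14] G. Gu, J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020), 1905-1921.
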